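# One Weight per Exception: The Critical Width of Threshold Networks in the Rules-and-Facts Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that learns a rule and also recalls its exceptions must divide its capacity between the two tasks. We determine the best possible division in the Rules-and-Facts model, for networks with $K$ real-weighted sign units in the first layer followed by an arbitrary Boolean function. The data are $\alpha d$ Gaussian samples in dimension $d$, a fraction $\varepsilon$ of which have random labels. We take $d\to\infty$ first, and then $\alpha\to\infty$ with $\omega=2K/(\varepsilon\alpha)$ fixed. Among all learners that recall every fact, with no limit on computation, the smallest excess over the Bayes-optimal error is $\alpha^{-\beta+o(1)}$, where $\beta=\omega$ for $\omega\le1$ and $\beta=\omega/(2-\omega)$ for $1\le\omega<2$. The Bayes-optimal exponent is therefore reached exactly at one first-layer weight per exception, and two layers suffice to reach it. For fixed odd $K\ge3$, we also prove that the interpolation threshold is $(K-1+o(1))/\varepsilon$ as $\varepsilon\to0$. The lower bounds rest on a stability inequality for arbitrary hyperplane arrangements in Gaussian space.

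## 1 Introduction

Many learning tasks mix a regularity with items that can only be remembered. Farné, Boncoraglio and Zdeborová [1] isolated this situation in the Rules-and-Facts (RAF) model. They showed that kernel ridge regression recalls all the facts while its generalization error decays as $\alpha^{-1/2}$ in the sample complexity $\alpha$. The Bayes-optimal rate is $\alpha^{-1}$, and they asked whether a neural network can reach it without forgetting the facts. Early stopping of kernel gradient flow does not close the gap [2].

Kernel methods have infinite width, so their analysis does not reveal how much excess capacity is needed. We answer this quantitative question for threshold networks, by matching lower bounds and constructions.

**Storage with and without generalization.** Classical capacity theory places no requirement on a network away from its training set. Baum [3] stores $d$ points in a very thin slab, using two threshold units. Mitchison and Durbin [4] bound the capacity of $K$ units by order $Kd\log K$.

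Requiring generalization makes storage resemble approximate membership testing, where a false-positive rate $\delta$ costs $\log_2(1/\delta)$ bits per item [8]. Guo and Li [9] apply this principle to hallucination. Related bit counts show that shortest programs [6] and minimal binary-weight networks [7] have non-vanishing error when they interpolate noise. Such counts do not settle the case of real weights, since Baum's slabs achieve any $\delta>0$ at a fixed width.

The closest lower bounds for real weights are those of Montanari and Zhou [5], who constrain the low-dimensional projections of a Gaussian point cloud. They compare the entropy of a projection with that of the data at a single scale. We use the same comparison, but at scales adapted to the network.

**The data model.** The teacher $w_\star$ is a uniformly random unit vector, and $f_\star(x)=\operatorname{sign}(w_\star\cdot x)$. The inputs $x^1,\dots,x^n$ are independent standard Gaussian vectors in $\mathbb R^d$. Independently, each sample is a *fact* with probability $\varepsilon\in(0,1)$ and then receives a uniform label in $\{\pm1\}$. The other samples receive the label $f_\star(x^\mu)$. The learner is not told which samples are facts.

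We call a sample an *exception* if $y^\mu\ne f_\star(x^\mu)$. About half of the facts are exceptions.

**The networks.** A network of width $K$ is a function

$$f(x)=H\big(\operatorname{sign}(w_1\cdot x-b_1),\dots,\operatorname{sign}(w_K\cdot x-b_K)\big),$$

with $\operatorname{sign}(0)=1$ and an arbitrary head $H:\{\pm1\}^K\to\{\pm1\}$. The head may contain any number of further layers. The network has *two layers* if $H$ is a linear threshold function. A learner may choose the weights, the biases and the head by any procedure.

**The two errors.** Let $\mathsf G$ be the standard Gaussian measure. As in [1], $\mathcal E_{\rm gen}=\mathsf G(f\ne f_\star)$, and $\mathcal E_{\rm mem}$ is the fraction of facts that $f$ misclassifies.

**The order of limits.** We first let $d\to\infty$ with $n/d\to\alpha$ and $K$ fixed. "With high probability" (w.h.p.) always refers to this limit. Limits in $\alpha$, $K$ or $\varepsilon$ are taken afterwards.

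**Is the question not settled by a lookup table?** Bare existence nearly is. Adding Baum's slabs to a Bayes-optimal perceptron gives perfect recall at width about $\varepsilon\alpha$, with no loss in generalization. In the other direction, rounding each hyperplane separately shows only that width about $\varepsilon\alpha/4$ is needed for the Bayes-optimal rate. Neither bound is tight.

**Main message.** The critical width is $\varepsilon\alpha/2$. Below it, the best generalization exponent equals the number of first-layer weights per exception. Above it, the cost of recall is of lower order than the Bayes-optimal error.

## 2 Characterization of the best achievable performance

This section states the main results. Appendix A collects what is inherited about the Bayes-optimal benchmark. Appendices B and C contain the geometric lower bound and the constructions, and Appendix D applies them to the RAF model.

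### 2.1 The Bayes-optimal benchmark

For large $\alpha$, the limiting error of the best unrestricted learner is [1, 10]

$$\mathcal E^{\rm BO}_{\rm gen}=\frac1\pi\arccos\sqrt{q_b}\simeq\frac{C_{\rm BO}(\varepsilon)}{\alpha}.$$

Here $q_b$ is the limiting overlap between the teacher and a sample from the posterior. This error is attained by the perceptron $\bar f(x)=\operatorname{sign}(\bar w\cdot x)$, where $\bar w$ is the posterior mean of $w_\star$.

### 2.2 The optimal error at a given width

A learner has *recall level* $\varphi\in(0,1]$ if $\mathcal E_{\rm mem}\le(1-\varphi)/2$ w.h.p. Thus $\varphi=1$ means that every fact is recalled. A learner at level $\varphi$ must fit about $ad$ exceptions, where

$$a=\varphi\varepsilon\alpha/2 .$$

Let $\mathcal E^{\rm opt}_{\rm gen}$ be the infimum of $\limsup_{d}\mathbb E\,\mathcal E_{\rm gen}$ over all learners of width $K$ and recall level $\varphi$. Define

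$$\beta(\omega)=\begin{cases}\omega,&0<\omega\le1,\\[2pt] \dfrac{\omega}{2-\omega},&1\le\omega<2.\end{cases}$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $\varphi\in(0,1]$, and let $\alpha\to\infty$ with $K/a\to\omega$. If $0<\omega<2$, then*

$$\mathcal E^{\rm opt}_{\rm gen}-\mathcal E^{\rm BO}_{\rm gen}=\alpha^{-\beta(\omega)+o(1)}.$$

*If $\omega>2$, the difference is zero for all large $\alpha$. The upper bounds are attained by two-layer networks when $\omega\ge1$, and by heads with Boolean circuits of size polynomial in $K$ when $\omega<1$.*

### 2.3 The underlying covering problem

A *cell set* of $K$ hyperplanes is a set of the form

$$\{x:(\operatorname{sign}(w_j\cdot x-b_j))_{j\le K}\in\mathcal S\},\qquad \mathcal S\subseteq\{\pm1\}^K .$$

The region where a network disagrees with the teacher is a cell set. Its measure is $\mathcal E_{\rm gen}$, and it contains every recalled exception. The central question is therefore how small such a set can be.

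**Theorem 2.** *Fix $\omega\in(0,2)$ and $\zeta>0$, and let $K/a\to\omega$ as $a\to\infty$. For all large $a$, the following holds w.h.p. The infimum of the measures of the cell sets of $K$ hyperplanes that contain $\lfloor ad\rfloor$ independent Gaussian points lies between $a^{-\beta(\omega)-\zeta}$ and $a^{-\beta(\omega)+\zeta}$.*

*The lower bound still holds if the set need only contain $(a-o(a))d$ out of $O(a)d$ such points.*

The idea of the lower bound is to describe the hyperplanes in sequence. Each one is described $Q$ times more accurately than it can be predicted from the preceding descriptions, at a total cost of about $Kd\log Q$. If $Q$ is sufficiently larger than $K$, this description resolves every cell set down to measure $K/Q^2$. Separate rounding would resolve only $K/Q$. The square appears because a thin cell needs at least two nearly dependent faces, and the information spent on one also locates the other.

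To resolve measure $a^{-\beta}$, we take $\log Q\approx\max\{1,(1+\beta)/2\}\log a$. Comparing the cost with the $ad\,\beta\log a$ nats needed to cover the points gives

$$\beta\le\omega\max\{1,(1+\beta)/2\}.$$

The largest solution of this inequality is $\beta(\omega)$.

## 3 Consequences for rules and facts

### 3.1 The critical width

For perfect recall, $\omega=2K/(\varepsilon\alpha)$ is the number of first-layer weights per exception. Theorem 1 gives three regimes.

| Weights per exception | Best generalization error | Optimal storage mechanism |
|---|---|---|
| $0<\omega<1$ | $\alpha^{-\omega+o(1)}$ | a hash of the activation pattern |
| $1\le\omega<2$ | $\mathcal E^{\rm BO}_{\rm gen}+\alpha^{-\omega/(2-\omega)+o(1)}$ | slabs holding about $2d/\omega$ points each |
| $\omega>2$ | $\mathcal E^{\rm BO}_{\rm gen}$ | Baum's construction |

In particular, for every $\omega>1$ a two-layer network recalls all facts and has error $(1+o(1))C_{\rm BO}(\varepsilon)/\alpha$. For $\omega<1$, no head and no training procedure reaches the rate $\alpha^{-1}$. The exponent $1/2$ of kernel ridge regression can be exceeded exactly when $\omega>1/2$.

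### 3.2 The trade-off below the critical width

Suppose $K/(\varepsilon\alpha)$ converges to a positive constant, and allow a fixed memorization error $\mathcal E_{\rm mem}<1/2$. By Theorem 1, the best generalization exponent is

$$\min\left\{1,\ \frac{2K}{\varepsilon\alpha\,(1-2\mathcal E_{\rm mem})}\right\}.$$

A subcritical network can thus keep the Bayes-optimal exponent down to $\mathcal E_{\rm mem}=\frac12-\frac{K}{\varepsilon\alpha}$. Any further recall lowers the exponent.

### 3.3 The interpolation threshold for rare facts

For the perceptron, the analysis in [1] gives the interpolation threshold $(2\pi^2/3\varepsilon)^{1/3}$ as $\varepsilon\to0$. Three units already change the exponent, and the constant can be found exactly.

**Theorem 3.** *Fix an odd $K\ge3$ and $c>0$, and set $\alpha=c/\varepsilon$. For all sufficiently small $\varepsilon$, the following hold w.h.p.*

1. *If $c<K-1$, a majority vote of $K$ units without biases fits every training label.*
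2. *If $c>K-1$, no network of width $K$ fits every training label.*

One unit is used by the rule, and the others store one fact per weight. In this limit, no head stores more than a majority vote.

## 4 Conclusion

For threshold networks in the RAF model, the ratio of first-layer weights to recalled exceptions determines the exponent of the best excess error. The Bayes-optimal exponent becomes available when this ratio reaches one.

These are statistical limits. The constructions for $\omega<2$ use exhaustive search, and we make no claim about gradient descent. The lower bounds use the sign activation in the first layer and do not cover ReLU networks. For $\omega<1$, our two-layer construction gives the exponent $\omega/(2-\omega)$, while a deeper head gives $\omega$. Whether depth is necessary in that range remains open.

## References

1. G. Farné, F. Boncoraglio, L. Zdeborová. The Rules-and-Facts model for simultaneous generalization and memorization in neural networks. arXiv:2603.25579, 2026.
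2. F. Boncoraglio, L. Zdeborová. When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846, 2026.
3. E. B. Baum. On the capabilities of multilayer perceptrons. *J. Complexity* 4, 1988.
4. G. J. Mitchison, R. M. Durbin. Bounds on the learning capacity of some multi-layer networks. *Biol. Cybern.* 60, 1989.
5. A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.
6. N. S. Manoj, N. Srebro. Interpolation learning with minimum description length. Preprint, 2023.
7. I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro, D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.
8. L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman. Exact and approximate membership testers. *STOC*, 1978.
9. A. Guo, J. Li. Hallucination is a consequence of space-optimality: a rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.
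10. J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116, 2019.
11. B. Aubin, W. Perkins, L. Zdeborová. Storage capacity in symmetric binary perceptrons. *J. Phys. A* 52, 2019.
12. A. M. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.
13. M. N. Wegman, J. L. Carter. New hash functions and their use in authentication and set equality. *JCSS* 22, 1981.

## Appendix A. Properties of the Bayes-optimal benchmark

Let $w'$ be a sample from the posterior, normalized to unit length. For generalized linear models with Gaussian prior and discrete output, Barbier et al. [10] prove the following: $|w'\cdot w_\star|$ converges in probability to the optimizer $q_b$ of the replica-symmetric potential, whenever that optimizer is unique.

For the RAF channel, the stationarity equation of [1] can be written as

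$$\frac{q}{\sqrt{1-q}}=\frac{2\alpha(1-\varepsilon)^2}{\pi}\,\mathbb E\,\psi(\sqrt q\,\xi),\qquad \psi(u)=\frac{e^{-u^2/2}}{1-(1-\varepsilon)^2\operatorname{erf}^2(u/\sqrt2)},$$

where $\xi$ is standard Gaussian. Write $\phi$ and $\Phi$ for its density and distribution function. For $u>0$, the Mills ratio bound gives

$$\psi'(u)/\psi(u)\le-u+\phi(u)/\Phi(-u)\le1/u .$$

After division by $\sqrt q$, the right side of the equation is therefore nonincreasing and the left side is increasing. The solution is unique, and the equation shows that $1-q_b=O(\alpha^{-2})$.

For large $\alpha$, the vector $\sum_\mu y^\mu x^\mu$ is w.h.p. within angle $\pi/8$ of $w_\star$. The same holds for $w'$, since $w'$ and $w_\star$ are exchangeable given the data. Hence $w'\cdot w_\star\to q_b$, without absolute values.

By exchangeability, independent posterior samples also have overlaps tending to $q_b$. This has two consequences.

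- Let $\bar y(x)$ be the posterior mean of $f_\star(x)$. Its moments converge to those of $\operatorname{erf}\big(\sqrt{q_b}\,\xi/\sqrt{2(1-q_b)}\big)$. So the Bayes error $(1-\mathbb E|\bar y|)/2$ tends to $\pi^{-1}\arccos\sqrt{q_b}$.
- Both $\|\bar w\|^2$ and $\bar w\cdot w_\star$ tend to $q_b$. So the error of $\bar f$ has the same limit.

## Appendix B. The lower bound for the covering problem

In this appendix, $C_r$ denotes a constant depending only on $r$.

### B.1 Stability of hyperplane arrangements

Let $v_1,\dots,v_k\in\mathbb R^k$ be unit vectors, not necessarily independent, and let $Q\ge2$. Starting from $\Sigma_0=I$, define

$$t_j^2=v_j^\top\Sigma_{j-1}v_j,\qquad \Sigma_j^{-1}=\Sigma_{j-1}^{-1}+(Q^2-1)\frac{v_jv_j^\top}{t_j^2}.$$

This is the usual covariance update after a noisy linear measurement. Each step divides both the determinant and the variance of the $j$-th linear form by $Q^2$. With $\Sigma=\Sigma_k$ and $\sigma_j^2=v_j^\top\Sigma v_j$, we obtain

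$$\Sigma\preceq I,\qquad\det\Sigma=Q^{-2k},\qquad\sigma_j\le t_j/Q\le1/Q. \tag{1}$$

Set $h=1/(2\sqrt{\log Q})\le1$.

**Lemma 4.** *Let $A$ be a cell set of the hyperplanes $v_j\cdot x=b_j$, with pattern set $\mathcal S$. Define*

$$A^+=\{x:\text{ some }s\in\mathcal S\text{ has }s_j(v_j\cdot x-b_j)\ge-h\sigma_j\text{ for all }j\}.$$

*For every integer $r\ge1$,*

$$\mathsf G(A^+)\le C_r\left[\mathsf G(A)+\frac{k}{Q^2}+\Big(\frac kQ\Big)^{r+1}\right].$$

*Proof.* **Step 1: three algebraic estimates.** Put

$$\rho_{ij}=\frac{v_i^\top\Sigma v_j}{\sigma_i\sigma_j},\qquad \ell_j=\frac{Q^2\sigma_j^2}{t_j^2}.$$

Since $\Sigma(\Sigma^{-1}-I)\Sigma\preceq\Sigma$, for every $i$ we have

$$\sum_j\rho_{ij}^2\ell_j\le\frac{Q^2}{Q^2-1}\le2. \tag{2}$$

For $i<j$, let $\theta_{ij}$ be the distance from $v_j$ to the line spanned by $v_i$. Decompose $v_j$ along that line and its orthogonal complement. Using $\Sigma_{j-1}\preceq\Sigma_i\preceq I$ gives

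$$t_j\le\theta_{ij}+1/Q. \tag{3}$$

Finally, let $V_T$ have columns $v_j$, $j\in T$. We claim that

$$\det(V_T^\top\Sigma V_T)\le Q^{-2|T|}\det(V_T^\top V_T). \tag{4}$$

To see this, keep only the rank-one terms indexed by $T$ in the definition of $\Sigma^{-1}$, with the same $t_j$. Call the resulting covariance $\Sigma^{(T)}$, so that $\Sigma\preceq\Sigma^{(T)}$. Before each retained update $j$, the current covariance dominates $\Sigma_{j-1}$. That update therefore divides the determinant by at least $Q^2$, and $\det\Sigma^{(T)}\le Q^{-2|T|}$.

The matrix $\Sigma^{(T)}$ is the identity on the orthogonal complement of the columns of $V_T$. Hence $\det(V_T^\top\Sigma^{(T)}V_T)=\det\Sigma^{(T)}\det(V_T^\top V_T)$, which proves (4).

**Step 2: removing degenerate points.** Let

$$N(x)=\{j:|v_j\cdot x-b_j|\le6r\sigma_j\}.$$

Call $x$ *good* if:

- (a) every $j\in N(x)$ has $t_j>2/Q$;
- (b) distinct $i,j\in N(x)$ have $|\rho_{ij}|\le1/(2r)$;
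- (c) $|N(x)|\le r$;
- (d) $|x^\top\Sigma v_j|\le\sigma_j/h$ for all $j$.

If $t_j\le2/Q$, then $\sigma_j\le2/Q^2$. So (a) fails with probability at most $24rk/Q^2$.

Suppose $i<j$ and $t_j>2/Q$. By (3), $\theta_{ij}\ge t_j/2$. Bounding the joint density of $(v_i\cdot x,v_j\cdot x)$ gives

$$\mathbb P(i,j\in N(x))\le\frac{(12r)^2\sigma_i\sigma_j}{\theta_{ij}}\le\frac{2(12r)^2\sqrt{\ell_i\ell_j}}{Q^2}\le\frac{(12r)^2(\ell_i+\ell_j)}{Q^2}.$$

Sum over the pairs with $4r^2\rho_{ij}^2>1$ and apply (2). The probability that (a) holds and (b) fails is at most $C_rk/Q^2$.

If (b) holds and (c) fails, then $N(x)$ contains a set $T$ of size $r+1$ whose matrix $(\rho_{ij})$ has all eigenvalues at least $1/2$. For any such $T$, (4) gives

$$\prod_{j\in T}\sigma_j\le(\sqrt2/Q)^{r+1}\det(V_T^\top V_T)^{1/2}.$$

The density of $V_T^\top x$ is at most $\det(V_T^\top V_T)^{-1/2}$, so $\mathbb P(T\subseteq N(x))\le C_rQ^{-r-1}$. A union bound over $T$ contributes $C_r(k/Q)^{r+1}$.

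The variable $x^\top\Sigma v_j$ has variance at most $\sigma_j^2$. So (d) fails with probability at most $2ke^{-1/(2h^2)}=2k/Q^2$.

**Step 3: moving good points into $A$.** For a good $x\in A^+$, let $s$ be the first witnessing pattern in a fixed ordering of $\mathcal S$. Set

$$J=\{j:|v_j\cdot x-b_j|\le2rh\sigma_j\}\subseteq N(x),\qquad u=2h\sum_{j\in J}s_j\frac{\Sigma v_j}{\sigma_j}.$$

For every $i$ we have $|v_i\cdot u|\le2rh\sigma_i$. If $i\notin J$, then $s_i(v_i\cdot x-b_i)>2rh\sigma_i$, so this quantity stays positive at $x+u$. If $i\in J$, then (b) and (c) give

$$s_i\,v_i\cdot u\ge2h\sigma_i\Big(1-\frac{r-1}{2r}\Big)>h\sigma_i.$$

Thus $x+u$ has pattern $s$ and lies in $A$.

By (d), $|x\cdot u|\le2r$. By (b) and (c), $\|u\|^2\le u^\top\Sigma^{-1}u\le6r$. The Gaussian density at $x$ is therefore at most $e^{5r}$ times the density at $x+u$.

It remains to count preimages. If $x'=x+u$, the set $\{j:|v_j\cdot x'-b_j|\le4rh\sigma_j\}$ contains $J$ and is contained in $N(x)$. This set depends only on $x'$ and has at most $r$ elements. Hence at most $3^r$ values of $u$ can lead to $x'$.

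The map $x\mapsto x+u$ is a translation on each of finitely many pieces. The good part of $A^+$ thus has measure at most $3^re^{5r}\mathsf G(A)$. Adding the bounds from Step 2 finishes the proof. ∎

### B.2 The entropy comparison

**Proposition 5.** *Fix integers $K,r\ge1$ and put $k=K+1$. Fix $Q\ge4\sqrt k$, $\delta>0$ and $0<a\le\bar a$. For a suitable $C_r$, set*

$$\delta'=C_r\big[\delta+k/Q^2+(k/Q)^{r+1}\big],$$

*and suppose that*

$$a\Big(1-\frac{8k}{Q^2}\Big)\log\frac1{\delta'}>\bar a\log2+K\log(44\,Q\log Q). \tag{5}$$

*Fix one hyperplane in $\mathbb R^d$ and draw $m\le\bar ad$ independent Gaussian points. Then w.h.p. no cell set of that hyperplane and $K$ further hyperplanes has measure at most $\delta$ and contains $ad$ of the points.*

*Proof.* Let $w_1$ be the unit normal of the fixed hyperplane, and put $m_0=a(1-8k/Q^2)d$. Call a matrix $Y\in\mathbb R^{d\times K}$ *successful* if some Boolean combination of $2k$ halfspaces with normals in $\operatorname{span}(w_1,Y)$ has measure at most $\delta'/2$ and contains at least $m_0$ points. Let $\nu_0$ be the law of a matrix with independent $\mathcal N(0,1/d)$ entries.

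**Successful matrices are rare.** Fix $Y$. The sets in question depend on a subspace of dimension at most $k$. Cover each of them by cubes of a fine grid in that subspace, together with the exterior of a large ball. This increases the measure by at most $\delta'/2$ and produces at most $N_0$ different sets, with $N_0$ independent of $d$. A union bound and Fubini's theorem give

$$\mathbb E\,\nu_0(\text{successful})\le N_0\,2^m(\delta')^{m_0}. \tag{6}$$

**One small cell set creates many successful matrices.** W.h.p. all the points have norm at most $2\sqrt d$. Assume this, and suppose that a cell set $A$ as in the statement exists, with unit normals $w_1,\dots,w_k$.

Write $w_j=Uv_j$, where $U=(w_1,U')$ has $k$ orthonormal columns. Build $\Sigma$ from $v_1,\dots,v_k$ as in Section B.1. Let $\Sigma'$ be the $K\times K$ Schur complement of the entry $\Sigma_{11}=\sigma_1^2$. By (1),

$$0\oplus\Sigma'\preceq\Sigma,\qquad\det\Sigma'=\det\Sigma/\sigma_1^2\ge Q^{-2K}.$$

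Let $\Gamma$ be a standard Gaussian $d\times K$ matrix, and define

$$g=\frac1{16\log Q},\qquad Y=U'+\frac g{\sqrt d}\,\Gamma(\Sigma')^{1/2},\qquad\hat w_j=(w_1,Y)v_j.$$

Let $D$ be the set of $x$ such that $|(\hat w_j-w_j)\cdot x|>h\sigma_j/2$ for some $j$. If $\|x\|\le2\sqrt d$, then $(\hat w_j-w_j)\cdot x$ is centered Gaussian with variance at most $4g^2\sigma_j^2$. Hence

$$\mathbb P_\Gamma(x\in D)\le2ke^{-h^2/(32g^2)}=2k/Q^2.$$

For large $d$, the following three events hold together with probability at least $1/4$:

- $\mathsf G(D)\le12k/Q^2$;
- at most a fraction $8k/Q^2$ of the points in $A$ lie in $D$;
- $\|Y\|_F^2\le2K$.

Indeed, each of the first two has probability at least $3/4$ by Markov's inequality, and the third has probability tending to one.

Now consider

$$B=\{x:\text{ some }s\in\mathcal S\text{ has }s_j(\hat w_j\cdot x-b_j)\ge-h\sigma_j/2\text{ for all }j\}.$$

It satisfies $A\setminus D\subseteq B\subseteq A^+\cup D$. On the three events, Lemma 4 therefore shows that $Y$ is successful.

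Where $\|Y\|_F^2\le2K$, the density of $Y$ relative to $\nu_0$ is at most

$$e^{Kd}g^{-Kd}(\det\Sigma')^{-d/2}\le(44\,Q\log Q)^{Kd}.$$

Consequently $\nu_0(\text{successful})\ge\frac14(44\,Q\log Q)^{-Kd}$. By (5), (6) and Markov's inequality, this has probability tending to zero. ∎

### B.3 Proof of the lower bound in Theorem 2

Fix $\beta>\beta(\omega)$. Choose $c>1$ with

$$\omega c<\min\{\beta,\,2c-1\}.$$

If $\omega\le1$, take $c$ slightly above $1$. If $1<\omega<2$, take $c$ slightly above $1/(2-\omega)$.

Choose $r$ with $(r+1)(c-1)\ge2c-1$, and set $Q=a^c$ and $\delta=a^{-\beta}$. Then $\delta'=O(a^{-\min\{\beta,2c-1\}})$. After division by $a\log a$, the left side of (5) is at least $\min\{\beta,2c-1\}-o(1)$, and the right side tends to $\omega c$.

Thus (5) holds for large $a$. It also holds with $a-o(a)$ in place of $a$ and any $\bar a=O(a)$. Proposition 5, applied with an arbitrary fixed hyperplane, gives the claim. ∎

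## Appendix C. Matching constructions

### C.1 Three tools

**Patches.** The following is a version of Baum's construction [3]. Let $T$ contain at most $d-1$ training samples. Almost surely there is a vector $u$ orthogonal to their inputs and to no other training input. There is also a vector $v$ with $v\cdot x^\mu=y^\mu$ on $T$. For $\tau>0$, define

$$P_T(x)=\operatorname{sign}((\tau v+u)\cdot x)+\operatorname{sign}((\tau v-u)\cdot x).$$

This function equals $2y^\mu$ on $T$ and vanishes wherever $|u\cdot x|>\tau|v\cdot x|$. For small $\tau$, it vanishes on every other training input and outside a set of arbitrarily small measure.

Adding a large multiple of $P_T$ before the final sign therefore corrects the labels in $T$ with two units. This operation preserves the two-layer form.

**Concentration.** We use Frieze's method [12] for strengthening a second-moment bound. Fix a family of sets, and let $N$ be the largest number of $m$ independent points contained in one member. Changing one point changes $N$ by at most one.

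If $\mathbb P(N=m)\ge e^{-\zeta m}$, McDiarmid's inequality gives $\mathbb EN\ge(1-\sqrt{\zeta/2})m$. A second application gives

$$N\ge(1-\sqrt\zeta)\,m\quad\text{w.h.p.} \tag{7}$$

**Random frames.** Let $W,W'$ be independent uniform orthonormal $K$-frames in $\mathbb R^d$. Define

$$\eta_j=\operatorname{dist}\big(w_j,\operatorname{span}(W',w_1,\dots,w_{j-1})\big).$$

By rotational invariance, the $\eta_j^2$ are independent, with laws $\mathrm{Beta}\big(\frac{d-K-j+1}2,\frac K2\big)$. The Beta integral then gives

$$\mathbb E\prod_{j\le K}\eta_j^{-(d-2K)}=\prod_{j\le K}\frac{\mathrm B\big(\frac{K-j+1}2,\frac K2\big)}{\mathrm B\big(\frac{d-K-j+1}2,\frac K2\big)}=e^{o(d)}. \tag{8}$$

### C.2 Slabs that hold more than $d$ points

**Proposition 6.** *Fix $0<\omega<2$ and $0<\beta<\omega/(2-\omega)$. Let $M\sim\omega a/2$ as $a\to\infty$. For large $a$, w.h.p. a union of $M$ centrally symmetric slabs has measure at most $a^{-\beta}$ and contains all but $o(a)d$ of $\lfloor ad\rfloor$ independent Gaussian points.*

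*Proof.* We use a second moment, as for the symmetric perceptron [11], and assign the same number of points to each slab. Add at most $M$ points so that their number is $m=Ms$, with $s=\lceil ad/M\rceil$. Choose $\tau$ so that a slab $\{|w\cdot x|<\tau\}$ with unit normal has measure $p=a^{-\beta}/M$.

Let $W$ be a uniform $M$-frame. Let $\pi:[m]\to[M]$ be uniform among the maps whose fibers all have size $s$. Define

$$Z=\mathbb E_{W,\pi}\prod_{i\le m}p^{-1}\mathbf 1\{|w_{\pi(i)}\cdot x^i|<\tau\}.$$

Then $\mathbb EZ=1$, and $Z>0$ implies that all the points can be covered.

Let $p^2\chi(\rho)$ be the measure of the intersection of two such slabs whose normals have inner product $\rho$. Conditioning on one projection gives

$$\chi(\rho)\le\min\{p^{-1},(1-\rho^2)^{-1/2}\}.$$

Here we used that a centered interval has the largest Gaussian mass among intervals of its length, and that this mass is concave in the length.

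A uniform map $[m]\to[M]$ has equal fibers with probability at least $(m+1)^{-M}$. In $\mathbb EZ^2$, we may therefore replace the second assignment by a uniform map, at a cost $e^{o(d)}$:

$$\mathbb EZ^2\le e^{o(d)}\,\mathbb E_{W,W'}\prod_{j\le M}\Big(\frac1M\sum_{l\le M}\chi(w_j\cdot w'_l)\Big)^s.$$

For each $j$, the squared inner products sum to at most one. All but the largest are thus at most $1/2$, and for these $\chi(\rho)\le1+\rho^2$. The $j$-th average is consequently at most $1+G_j/M$, where $G_j=\min\{p^{-1},\eta_j^{-1}\}$.

The function $t\mapsto\log(1+e^t/M)$ is convex. Comparing it with its chord on $[0,\log(1/p)]$ gives

$$\log\Big(1+\frac{G_j}M\Big)\le\frac1M+\lambda\log\frac1{\eta_j},\qquad\lambda=\frac{\log(1+a^\beta)}{\log(1/p)}.$$

As $a\to\infty$,

$$\frac{\lambda a}M\longrightarrow\frac{2\beta}{\omega(1+\beta)}<1.$$

Hence $s\lambda\le d-2M$ for large $a$ and $d$. By (8), $\mathbb EZ^2\le e^{m/M+o(d)}$. So $\mathbb P(Z>0)\ge e^{-2m/M}$, and (7) finishes the proof. ∎

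### C.3 Hashing the activation pattern

For a frame $W$, let $S_W(x)\in\{\pm1\}^K$ be the sign pattern of $W^\top x$. Put $L=\log K$. We first show that two frames rarely give the same pattern unless they are close.

**Lemma 7.** *There is an absolute constant $c_0>0$ such that, for large $K$ and any two frames with all $\eta_j>0$ and $\sum_j\eta_j\ge L^3$,*

$$\mathbb P_x\big(S_W(x)=S_{W'}(x)\big)\le e^{-c_0L^2}.$$

*Proof.* Write $z=W^\top x$ and $z'=W'^\top x$. Reveal $z'$ first, and then $z_1,z_2,\dots$. Given the past, $z_j=\mu_j+\eta_j\xi_j$, where $\mu_j$ is known and $\xi_j$ is standard Gaussian. Define

$$E_j=\{\operatorname{sign}z_j=\operatorname{sign}z_j'\},\qquad F_j=\{|z_j|\le\eta_j/L,\ |\xi_j|\le L\}.$$

Up to a null set, the reflection $z_j\mapsto-z_j$ sends $E_j\cap F_j$ into $E_j^c$. It moves $\xi_j$ by at most $2/L$, so it lowers the conditional density by a factor of at most $e^4$. Therefore

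$$\mathbb E\big[\mathbf 1_{E_j}(1+e^{-4}\mathbf 1_{F_j})\mid\text{past}\big]\le1.$$

Multiply these inequalities. The probability that all the $E_j$ and at least $L^2/5$ of the $F_j$ occur is then at most $(1+e^{-4})^{-L^2/5}$.

The events $\{|z_j|\le\eta_j/L\}$ are independent, and their probabilities sum to at least $2L^2/5$. By Chernoff's bound, at least $L^2/5$ of them occur, except with probability $e^{-L^2/20}$. Also $\max_j|\xi_j|\le L$, except with probability $2Ke^{-L^2/2}$. Adding the three bounds proves the lemma. ∎

**Proposition 8.** *Fix $0<\beta<\omega$, and let $K\sim\omega a$ as $a\to\infty$. For large $a$, w.h.p. a cell set of $K$ hyperplanes has measure at most $a^{-\beta}$ and contains all but $o(a)d$ of $m=\lfloor ad\rfloor$ independent Gaussian points. Its pattern set has a Boolean circuit of size polynomial in $K$.*

*Proof.* **Choosing the patterns.** Take a power of two $\delta\in(a^{-\beta}/4,a^{-\beta}/2]$, and put $t=K^3$. Identify $\{\pm1\}^K$ with the field $\mathbb F_{2^K}$, and draw a uniform polynomial of degree less than $4t$.

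Let $\mathcal S$ be the set of patterns at which the first $\log_2(1/\delta)$ bits of the polynomial vanish. The membership indicators have mean $\delta$ and are $4t$-wise independent [13]. Membership is decided by a circuit of size polynomial in $K$.

The joint law of $(S_W(x),S_{W'}(x))$ depends only on $R=W^\top W'$, and both marginals are uniform. Let $F(R)$ be the probability that both patterns lie in $\mathcal S$. Let $P(R)$ be the probability that they are equal. We claim that some choice of $\mathcal S$ satisfies

$$\big|F(R)-\delta^2-(\delta-\delta^2)P(R)\big|\le2^{-K/5}\quad\text{whenever }\|R\|_{\rm op}\le1. \tag{9}$$

Fix $R$. The expression inside the absolute value is $F-\mathbb E_{\mathcal S}F$. It is a quadratic polynomial in the indicators, and changing one indicator changes it by at most $2^{1-K}$.

For fully independent indicators, McDiarmid's inequality gives the tail bound $2\exp(-2^{K-1}u^2)$. Integrating, the $2t$-th moment is at most $2\,t!\,2^{-(K-1)t}$. This moment is the same under $4t$-wise independence. Hence

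$$\mathbb P_{\mathcal S}\big(|F-\mathbb E_{\mathcal S}F|>2^{-K/4}\big)\le2\big(2t\,2^{-K/2}\big)^t=e^{-\Omega(K^4)}.$$

The unit ball in operator norm has a $2^{-K}$-net of size $e^{O(K^3)}$. So some $\mathcal S$ has deviation at most $2^{-K/4}$ on the whole net.

To pass to every $R$, use the coupling $z'=R^\top z+(I-R^\top R)^{1/2}\xi$, with $z,\xi$ independent standard Gaussian vectors. The matrix square root is $\frac12$-Hölder in operator norm. Moving $R$ by $2^{-K}$ therefore changes the joint law of the patterns by $O(K2^{-K/2})$ in total variation. This proves (9).

**The second moment.** Fix such an $\mathcal S$ and put $p=|\mathcal S|/2^K$. Taking $R=I$ in (9) gives $|p-\delta|\le2^{-K/5}$. For every frame $W$, the cell set $\{S_W\in\mathcal S\}$ has measure $p\le a^{-\beta}$. Define

$$Z=\mathbb E_W\prod_{i\le m}p^{-1}\mathbf 1\{S_W(x^i)\in\mathcal S\}.$$

Then $\mathbb EZ=1$ and $\mathbb EZ^2=\mathbb E\,(F(R)/p^2)^m$.

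If $\sum_j\eta_j\ge L^3$, Lemma 7 and (9) give $F(R)/p^2\le1+1/K$, because $1/\delta$ is polynomial in $K$.

Otherwise $\prod_j\eta_j\le(L^3/K)^K$, by the arithmetic–geometric mean inequality. By (8) and Markov's inequality, this has probability at most $e^{o(d)}(L^3/K)^{Kd}$. In this case we use $F(R)\le p$. Altogether,

$$\mathbb EZ^2\le e^{m/K}+e^{o(d)}\,p^{-m}(L^3/K)^{Kd}.$$

Since $\beta<\omega$, we have $a\log(1/p)<K\log(K/L^3)$ for large $a$. The second term then tends to zero. Thus $\mathbb P(Z>0)\ge e^{-2m/K}$, and (7) finishes the proof. ∎

### C.4 Proof of the upper bound in Theorem 2

Use Proposition 8 if $\omega<1$ and Proposition 6 otherwise, with a ratio slightly smaller than $\omega$. Each slab uses two hyperplanes. Cover the remaining $o(a)d$ points by the supports of $o(a)$ patches, whose total measure can be made arbitrarily small. ∎

## Appendix D. From covering to the RAF model

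Conditionally on $w_\star$ and on which samples are exceptions, the inputs remain independent and standard Gaussian. We use this throughout.

### D.1 Proof of the lower bound in Theorem 1

Fix $\beta>\beta(\omega)$ and a learner of recall level $\varphi$, with output $f$. Put $z=w_\star\cdot x$ and

$$A=\{x:f(x)\ne f_\star(x),\ |z|>\alpha^{-1/2}\}.$$

Up to the boundary of the band, $A$ is a cell set of $K+2$ hyperplanes.

W.h.p. there are $\varepsilon n/2+o(d)$ exceptions, and at most $(1-\varphi)\varepsilon n/2+o(d)$ of them are misclassified. At most $\sqrt\alpha\,d$ of them lie in the band. So $A$ contains at least $(a-2\sqrt\alpha)d$ exceptions. For large $\alpha$, Theorem 2 gives $\mathsf G(A)\ge a^{-\beta}$ w.h.p.

We now show that this mass adds to the Bayes error. Let

$$U=\{x:|z|>\alpha^{-1/2},\ \bar y(x)f_\star(x)<1/2\}.$$

At each $x\in U$, a posterior sample $w'$ disagrees with the teacher with probability above $1/4$. Disagreement there forces $|(w'-w_\star)\cdot x|>\alpha^{-1/2}$. By Appendix A, $\|w'-w_\star\|^2\to2(1-q_b)=O(\alpha^{-2})$. Therefore

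$$\limsup_d\mathbb E\,\mathsf G(U)\le8e^{-c_1\alpha}$$

for some $c_1=c_1(\varepsilon)>0$.

The expected excess of $f$ over the Bayes classifier is exactly $\mathbb E\big[|\bar y|\,\mathbf 1\{f\bar y<0\}\big]$. On $A\setminus U$ the integrand is at least $1/2$. Hence

$$\liminf_d\mathbb E\,\mathcal E_{\rm gen}-\mathcal E^{\rm BO}_{\rm gen}\ge\tfrac12a^{-\beta}-4e^{-c_1\alpha}.$$

Letting $\beta\downarrow\beta(\omega)$ proves the lower bound. ∎

### D.2 Proof of the upper bounds in Theorem 1

Suppose first that $\omega<2$, and fix $0<\beta<\beta(\omega)$. It is enough to show that w.h.p. some network $f$ of the required type satisfies

$$\#\{\mu:f(x^\mu)\ne y^\mu\}\le\max\Big\{0,\ \frac{(1-\varphi)\varepsilon n}2-d\Big\},\qquad\mathsf G(f\ne\bar f)<Ca^{-\beta}, \tag{10}$$

where $C$ depends only on $\beta$.

Indeed, both conditions depend only on the observed data. The learner can search the networks with rational parameters for one that satisfies them, and return $\bar f$ if none does. The first condition gives recall level $\varphi$, and the second bounds the excess error. The existence proof may therefore use the identities of the exceptions.

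Choose $\omega'<\omega$ close enough to $\omega$ for the proposition used below to apply with exponent $\beta$.

**The case $\omega<1$.** Apply Proposition 8 to the first $\lfloor(a-1)d\rfloor$ exceptions, with $\lfloor\omega'a\rfloor$ hyperplanes. Let $f_0=-\bar f$ on the resulting set and $f_0=\bar f$ elsewhere. This exclusive-or of a rule and a memory also appears in [6, 7].

**The case $1\le\omega<2$.** Condition also on the labels. The exceptions with a given label are independent Gaussians restricted to a halfspace through the origin. Multiplying them by independent random signs makes them standard Gaussian, and does not affect membership in symmetric slabs.

For each label, apply Proposition 6 to $\lfloor(a/2-1)d\rfloor$ of these exceptions, with $\lfloor\omega'a/4\rfloor$ slabs. Let $N_\pm(x)$ count the slabs of each family that contain $x$. Then

$$f_0=\operatorname{sign}(\bar f+2N_+-2N_-)$$

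is a two-layer network.

**Correcting the remaining errors.** In both cases $\mathsf G(f_0\ne\bar f)=O(a^{-\beta})$. Every training error of $f_0$ is of one of three kinds.

1. The perceptron $\bar f$ disagrees with the teacher on the sample. By uniform convergence for halfspaces, there are w.h.p. $O(\alpha^{-1/2})n$ such samples.
2. The sample falls into a set built from other samples. By independence, there are w.h.p. $O(a^{-\beta})n$ such samples.
3. The sample is an exception that was not selected, or was selected but not covered. There are w.h.p. at most $(1-\varphi)\varepsilon n/2+o(a)d$ of these.

The first two counts are $o(a)d$. So $o(a)$ patches bring the training error down to the level in (10), while changing the network on a set of arbitrarily small measure. The total width is at most $\omega'a+o(a)\le K$.

**The case $\omega>2$.** Start from $\bar f$, which makes at most $\varepsilon n/2+o(a)d$ training errors. Reaching the first condition in (10) takes at most $a+o(a)$ patches, hence fewer than $K$ units in all. The patches can have total measure below $1/d$. A search with this tolerance has zero limiting excess error. ∎

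### D.3 Proof of Theorem 3

There are w.h.p. $(c/2+o(1))d$ exceptions.

**Part 1.** If $c<K-1$, divide them into $(K-1)/2$ groups $T$ of at most $d-1$ points. Then $\operatorname{sign}(f_\star+\sum_TP_T)$ is a majority vote of $K$ units without biases, and it fits every label.

**Part 2.** Let $c>K-1$, and fix $a'\in((K-1)/2,\,c/2)$. Apply Proposition 5 with the teacher's hyperplane fixed, $K-1$ further hyperplanes, $r=1$, $\delta=Q^{-2}$ and $\bar a=c$. As $Q\to\infty$, the two sides of (5) are $(2a'+o(1))\log Q$ and $(K-1+o(1))\log Q$. So there is a $\delta>0$, independent of $\varepsilon$, for which the following holds.

> (∗) W.h.p., no cell set of the teacher's hyperplane and $K-1$ others has measure at most $\delta$ and contains $a'd$ exceptions.

Suppose a network $f$ of width $K$ fits all labels, and normalize its weight vectors to unit length. These networks have VC dimension $O_K(d)$. Uniform convergence therefore gives, w.h.p.,

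$$\mathcal E_{\rm gen}\le\varepsilon+O_K(\alpha^{-1/2}),$$

which tends to zero with $\varepsilon$.

We claim that for each $\zeta>0$, a sufficiently small error forces some $(w_j,b_j)$ to be within distance $\zeta$ of $\pm(w_\star,0)$, uniformly in $d$. Suppose not. Rotate a sequence of counterexamples into $\mathbb R^{K+1}$, with the teacher fixed. Pass to a subsequence with a fixed head, convergent normals, and biases converging in $[-\infty,\infty]$. The limiting network equals $f_\star$ almost everywhere. None of its hyperplanes is the teacher's, so it is constant near a generic point of the teacher's hyperplane. This is a contradiction.

Replace that unit by $\pm f_\star$, and call the new network $\tilde f$. The error increases by at most $\zeta$. The output at an exception $x$ can change only if

$$|w_\star\cdot x|\le2\sqrt\zeta\qquad\text{or}\qquad|(w_j\mp w_\star)\cdot x|>\sqrt\zeta.$$

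The first alternative holds for $O_c(\sqrt\zeta)d$ exceptions w.h.p. The second holds for $O_c(\zeta)d$ of them, because the matrix of exceptions has operator norm $O_c(\sqrt d)$ w.h.p.

Choose $\zeta$ small, and then $\varepsilon$ small. The set $\{\tilde f\ne f_\star\}$ then has measure at most $\delta$ and contains $a'd$ exceptions. It is a cell set of the teacher's hyperplane and $K-1$ others, which contradicts (∗). ∎
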